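# Reinforcement Learning in Factored-State MDPs When the Structure May Be Wrong

Claude

*Autonomous unpublished manuscript*

***Abstract*— Efficient algorithms for factored-state Markov Decision Processes are given a dependency function and trust it. We ask what it costs to keep their advantage when that function is right and still learn when it is wrong. The answer is governed by the *depth* of the dependency function, the number of timesteps for which it allows an action to influence the state. At depth $L$, the optimal dependence of the sample complexity on the accuracy changes from $\epsilon^{-2}$ to $\epsilon^{-(L+2)}$, up to logarithms. If the action can reach a feedback loop, the cost is quasi-polynomial, $\exp\big((1+o(1))\ln^2(1/\epsilon)/(2\ln(1/\gamma))\big)$ for discount factor $\gamma$, and we determine it up to polynomial factors. One algorithm attains all of these rates. The lower bounds hold for every dependency graph once a clock is added to it.**

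## I. Introduction

An agent that knows how the state factors of a Markov Decision Process (MDP) depend on one another can learn without visiting most states [1]. Strehl [2] expressed this knowledge as a *dependency function*. He showed that factored Rmax and factored Interval Estimation (f-IE) act $\epsilon$-optimally on all but a number of timesteps polynomial in the size of the compact model. The dependency function is expected to come from a domain expert, and the guarantee is void if the expert is wrong.

It is natural to want an algorithm with a factored bound when the expert is right and an ordinary tabular bound otherwise. This looks easy, because a randomized agent may spend its tolerance $\epsilon$ on checking the expert's claims. However, a check may require several costly actions in a row. The agent must remain $\epsilon$-optimal after each of them, so it can never commit to finishing the check.

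In this paper we show that the dependency function itself determines how serious this obstacle is. Its *depth* $L$ is the length of the longest walk from the action in its dependency graph. Fix the discount factor and consider algorithms that retain the factored guarantee. Their best worst-case dependence on $\epsilon$, when the structure is wrong, is as follows.

| What the structure says | Dependence on $\epsilon$ |
|---|---|
| Actions do not affect the state ($L=0$) | $\epsilon^{-2}$, up to logarithms |
| Actions affect it for $L$ steps | $\epsilon^{-(L+2)}$, up to logarithms |
| Actions reach a cycle ($L=\infty$) | $e^{\Phi}$, up to a fixed power of $1/\epsilon$ |

Here $\Phi\sim\ln^2(1/\epsilon)/(2\ln(1/\gamma))$ is given explicitly in Equation 2. In particular, no algorithm has both a polynomial factored bound and a polynomial tabular bound. The upper bound also applies to nested sequences of candidate structures.

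### A. Related Work

Sharper bounds for a known, correct structure appear in [3], [4]. The structure can also be learned when a correct bound on the in-degree is supplied [5]–[7]. The in-degree is not supplied in [8], [9], which instead assume ergodicity or a bounded diameter and measure average return.

Model selection has been studied for regret [10]–[12]. A hardness result for algorithms that must stop and output a policy is given in [13]. These works do not require near-optimality from each history the agent reaches, which is the source of the rates above.

The closest work in spirit concerns asymptotic optimality in general environments. Deterministic agents cannot be strongly asymptotically optimal [14]. Cohen, Catt and Hutter [15] showed that randomized agents can, using expeditions that may be abandoned at every step. We borrow that idea. Their guarantee is asymptotic, whereas we obtain rates, matching lower bounds and the dependence on structure.

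We also use inverse-gap weighting [16], [17], Hellinger bounds for product distributions [18] and for changes of measure [19], updates at doubling counts [20], and the window-counting argument of [21].

## II. Background and Notation

An MDP $M=\langle\mathcal S,\mathsf A,T,R,\gamma\rangle$ has $S$ states, $A$ actions and discount factor $0<\gamma<1$. As in [2], the reward function $R$ is known and takes values in $[0,1]$, and the agent follows a single unending trajectory. We write

$$H=\frac1{1-\gamma},\qquad \theta=\ln\frac1\gamma,\qquad Tf(s,a)=\sum_{s'}T(s'|s,a)f(s').$$

Note that $\gamma H\le1/\theta\le H$. The state space is a product $\mathcal D(X_1)\times\cdots\times\mathcal D(X_n)$ of the domains of $n$ **factors**.

### A. Dependency Functions and Their Depth

*Definition 1:* (from [2]) A **dependency function** $D$ assigns an identifier $D(s,a,X_i)$ to every state, action and factor. An MDP is **consistent** with $D$ if

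$$T(s'|s,a)=\prod_{i=1}^nP_i\big(s_i'\,|\,D(s,a,X_i)\big)\tag{1}$$

for some distributions $P_i$. Each pair $(X_i,D(s,a,X_i))$ is a **transition component**. Let $N$ be the number of components, and let $\Psi$ be the sum of $|\mathcal D(X_i)|$ over all components.

*Definition 2:* The **graph** of $D$ has a node for the action and a node for each factor. It has an edge from a node to $X_i$ if changing that coordinate of $(s,a)$ alone can change $D(s,a,X_i)$. The **depth** $L(D)$ is the supremum of the number of edges in a directed walk starting at the action.

The depth is infinite exactly when the action can reach a cycle, which may be a self-loop. Cycles that the action cannot reach do not count.

*Definition 3:* A sequence $D_1,\dots,D_K$ is **nested** if every MDP consistent with $D_j$ is consistent with $D_{j+1}$. The last member may be the **unstructured description**, which treats the whole state as one factor with identifier $(s,a)$. Every MDP is consistent with that description, and it has $\Psi=S^2A$.

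The main example has $K=2$: the expert's function, followed by the unstructured description.

### B. Learning Efficiently

*Definition 4:* (from [22]) Let $V^{\mathcal A_t}(s_t)$ be the expected discounted return of algorithm $\mathcal A$ from time $t$, given the history up to $s_t$. The **loss** at time $t$ is $V^*(s_t)-V^{\mathcal A_t}(s_t)$. A **mistake** is a timestep with loss greater than $\epsilon$. The **sample complexity** is the number of mistakes.

Following [2], an algorithm is **PAC-fMDP** if, on MDPs consistent with its input $D$, its sample complexity is polynomial in $\Psi,1/\epsilon,1/\delta$ and $H$ with probability at least $1-\delta$.

*We assume throughout that $0<\epsilon\le1/9$.* Define $w>0$ and $\Phi$ by

$$(w-1)e^w+1=\frac1\epsilon,\qquad \Phi=\frac{w^2}{2\theta}.\tag{2}$$

Then $2\le w\le\ln(1/\epsilon)$, and $w\sim\ln(1/\epsilon)$ as $\epsilon\to0$.

We measure model error by the Hellinger metric, $h(P,P')^2=\frac12\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2\le1$. Its square is subadditive over the factors of product distributions. For $f$ with values in $[0,1]$, the Cauchy–Schwarz and triangle inequalities give

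$$|Pf-P'f|\le2h(P,P'),\qquad \sqrt{Pf}\le\sqrt{P'f}+2h(P,P').\tag{3}$$

Let $\hat P$ be the empirical distribution of $c$ independent samples from a distribution $P$ on $d$ points. The method of types [23, Theorem 11.2.1] gives $\Pr(\mathrm{KL}(\hat P\|P)>x)\le(c+1)^de^{-cx}$. Since $h^2\le\mathrm{KL}$,

$$\Pr\big(h(\hat P,P)^2>x\big)\le(c+1)^de^{-cx}.\tag{4}$$

## III. Audited IE

*Audited IE* runs a version of f-IE on the first structure that the data have not refuted. Occasionally it starts an *audit*, a short attempt to gather data for another structure. Before each action, an audit is abandoned with a probability that grows with the predicted cost of that action.

The inputs are $\epsilon$, $\delta$ and a nested sequence $D_1,\dots,D_K$, with sizes $N_j$ and $\Psi_j$. Set

$$\eta=\frac1{2+2\Phi},\qquad \epsilon'=(1-\eta)\epsilon,\qquad \tau=\Big\lceil H\ln\frac{16H}{\eta\epsilon}\Big\rceil,\qquad \rho=\frac\eta{8\tau},$$

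$$\Lambda=\frac{10^4KH^2\tau^4}{\rho^2},\qquad \alpha^2=\frac{\eta\epsilon^2}{4\Lambda e^{\Phi+1}}.$$

These choices give $\epsilon'\ge\epsilon/2$, $\tau\ge H$, $\rho H\le\eta/8$ and $\gamma^\tau H\le\eta\epsilon/16$.

**Models.** The agent keeps an empirical model $\hat T_j$ of the form (1) for each $D_j$. A component of factor $X_i$ starts with the uniform distribution and radius 1. Whenever its sample count reaches a power of two, $c=1,2,4,\dots$, it is *refreshed*. Its estimate becomes the empirical distribution, and its radius becomes

$$\frac{(|\mathcal D(X_i)|+2)\ln(c+1)+\ln(2KN_j/\delta)}{c}.\tag{5}$$

Once its radius is at most $\alpha^2/n$, the component is *finished* and is never refreshed again. Define the **width** $b_j(s,a)\ge0$ by letting $b_j(s,a)^2$ be the sum of the radii of the components used at $(s,a)$, truncated at 1.

**Trust.** Structure $D_j$ is permanently *refuted* as soon as

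$$h\big(\hat T_j(s,a),\hat T_{j'}(s,a)\big)>b_j(s,a)+b_{j'}(s,a)$$

for some $(s,a)$ and some $j'>j$. From now on $j$ denotes the **trusted index**, the smallest unrefuted one, and $\hat T=\hat T_j$. The agent solves

$$Q(s,a)=R(s,a)+\gamma\min\{H,\ \hat TV(s,a)+2Hb_j(s,a)\},\qquad V(s)=\max_aQ(s,a).\tag{6}$$

This equation is a contraction, and its solution satisfies $0\le V\le H$. Define the **gap** and the **acceptance probability** by

$$g(s,a)=V(s)-Q(s,a),\qquad p(s,a)=\frac{\epsilon'}{\epsilon'+g(s,a)}.$$

**Audits.** For each target $k\in\{1,\dots,K\}$, let $W_0^k=0$ and

$$W^k_{l+1}(s)=\max_a\ p(s,a)\Big[\max\{b_j(s,a),b_k(s,a)\}^2+\hat TW^k_l(s,a)\Big].\tag{7}$$

On each timestep the agent does the following.

1. With probability $\rho$, it discards any current audit and starts a new one, with a uniformly random target $k$ and counter $l=\tau$.
2. If an audit is running, it finds the action $a$ attaining $W_l^k(s)$. With probability $p(s,a)$ it takes $a$ and decreases $l$, ending the audit if $l$ reaches zero. Otherwise it ends the audit and takes an action of gap zero.
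3. If no audit was running, it takes an action of gap zero.

The algorithm never computes the depth.

## IV. Analysis of Audited IE

This section proves the following upper bound.

*Theorem 1:* Let $D_1,\dots,D_K$ be nested, let $M$ be consistent with $D_k$, and put $\bar\Psi=\Psi_1+\dots+\Psi_k$. Let $\Gamma=1$ if $k=1$. Otherwise let

$$\Gamma=\min\Big\{\Big(\frac{3H}\epsilon\Big)^{L},\ e^{\Phi+1}\Big\},\qquad L=\max_{i<k}L(D_i).$$

With probability at least $1-\delta$, Audited IE makes at most

$$\frac{\bar\Psi\,\Gamma}{\epsilon^2}\cdot\mathrm{poly}\Big(K,\ H,\ \ln\frac{\bar\Psi}{\epsilon\delta}\Big)\tag{8}$$

mistakes on $M$. The polynomial is universal.

### A. Analysis Details

**Event A1** *At all times, $h(\hat T_i(s,a),T(s,a))\le b_i(s,a)$ for all $(s,a)$ and all $i\ge k$.*

While these inequalities hold, $D_k$ cannot be refuted, so $j\le k$.

Call a timestep *disruptive* if it changes the trusted index or refreshes a component of one of the models $1,\dots,k$. Let $I_t=1$ if timestep $t$ is disruptive. Otherwise let $I_t$ be the sum of the radii of the unfinished components of models $1,\dots,k$ used at $(s_t,a_t)$, truncated at 1.

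*Lemma 1:* Event A1 has probability at least $1-\delta/2$. When it occurs, $\sum_tI_t\le Z$, for a number $Z=O(\bar\Psi\lambda^2)$ with $\lambda=\ln(K\bar\Psi/(\alpha\delta))$.

*Proof:* Fix $i\ge k$. Since $M$ is consistent with $D_i$, we may generate the trajectory by drawing an independent sequence of samples for each component in advance. By (4) and (5), the squared Hellinger error of a component at count $c$ exceeds its radius with probability at most $\delta/(2KN_i(c+1)^2)$. A union bound over $c$, components and $i$, followed by subadditivity, proves the first claim.

Each component of models $1,\dots,k$ finishes after $O(\lambda)$ refreshes. Its initial radius is used at most once. While it is unfinished, the radius set at count $c$ is used at most $c$ times. A component with domain size $d$ therefore contributes $O(d\lambda^2)$ to the sum. Under A1 the trusted index changes fewer than $k$ times. ■

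The next lemma is the source of $\Phi$.

*Lemma 2:* If $y_i\ge0$ and $\sum_{i\ge1}\gamma^{-i}y_i\le\gamma H/\epsilon$, then $\sum_{i\ge1}\ln(1+y_i)\le\Phi$.

*Proof:* Let $\psi(v)=v-1+e^{-v}$ for $v\ge0$, and $\psi(v)=0$ for $v<0$. This function is nondecreasing. Maximizing over $y\ge0$ shows that $\ln(1+y)\le e^{-v}y+\psi(v)$. Apply this to $y_i$ with $v=w-\theta i$. Since $\gamma H\le1/\theta$, and $e^{-w}/\epsilon=\psi(w)$ by (2),

$$\sum_i\ln(1+y_i)\le\frac{e^{-w}}{\theta\epsilon}+\sum_{i\ge1}\psi(w-\theta i)\le\frac1\theta\Big(\psi(w)+\int_0^w\psi(v)\,dv\Big)=\frac{w^2}{2\theta}.\qquad■$$

For the rest of this subsection, fix a time $t$ through which the inequalities of A1 have held. Condition on the history and on the algorithm's earlier coin flips. Write $b=\max\{b_j,b_k\}$ and $W_l=W_l^k$, with all quantities taken at time $t$. Note that $W_l$ is nondecreasing in $l$. Since $D_j$ is unrefuted and model $k$ is accurate,

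$$h\big(\hat T(s,a),T(s,a)\big)\le3b(s,a)\quad\text{for all }(s,a).\tag{9}$$

The **frozen algorithm** continues from time $t$ without ever changing the trusted index or models $1,\dots,k$. Let $\mathbb E$ denote expectation when it runs under $T$, and $\hat{\mathbb E}$ when it runs under $\hat T$. We index its trajectory by $u=0,1,\dots$, so that $s_0$ is the current state. We abbreviate $b(s_u,a_u)$ as $b[u]$, and likewise for $g$, $p$ and $R$. Define

$$\beta^2=\mathbb E\max_{u<2\tau}b[u]^2,\qquad J_t=\max_{u<2\tau}I_{t+u},$$

and let $\mu$ be the conditional expectation of $J_t$ for the actual algorithm.

Couple the actual and frozen runs under $T$ so that they agree through the first disruptive step. If such a step occurs in the window, then $J_t=1$. If none does, then $b[u]^2\le\alpha^2+I_{t+u}$ throughout the window. Hence the runs separate within the window with probability at most $\mu$, and

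$$\beta^2\le\alpha^2+\mu.\tag{10}$$

We first show that the agent earns nearly the value it predicts.

*Lemma 3:* $V(s_0)-V^{\mathcal A_t}(s_0)\le\epsilon'(1+\rho H)+\gamma^\tau H+8H^2\beta+H\mu$.

*Proof:* From any point on, a single audit incurs expected total gap at most $\epsilon'$. This follows by induction on its counter, because $p\cdot(g+\epsilon')=\epsilon'$. At most one audit is already running, new ones start with probability $\rho$ per step, and all other actions have gap zero. Thus $\mathbb E\sum_u\gamma^ug[u]\le\epsilon'(1+\rho H)$.

By (3), (6) and (9), $V(s)\le g(s,a)+R(s,a)+\gamma TV(s,a)+8Hb(s,a)$ for every $a$. Iterating for $\tau$ steps gives

$$V(s_0)\le\mathbb E\sum_{u<\tau}\gamma^uR[u]+\epsilon'(1+\rho H)+8H^2\beta+\gamma^\tau H.$$

By the coupling, the first term is at most $V^{\mathcal A_t}(s_0)+H\mu$. ■

Next, an audit that is predicted to be informative forces $\beta$ to be large, even if the trusted structure is wrong.

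*Lemma 4:* For every $v<\tau$, we have $\hat{\mathbb E}\,W_\tau(s_v)\le\omega:=338K\tau^3\beta^2/\rho$.

*Proof:* Let $\mathbb P_u$ be the law of $2\tau$ steps of the frozen algorithm, including its coin flips, when the first $u$ transitions follow $T$ and the rest follow $\hat T$. Consecutive laws differ in one conditional distribution, so

$$h(\mathbb P_u,\mathbb P_{u+1})^2=\mathbb E\,h\big(\hat T(s_u,a_u),T(s_u,a_u)\big)^2\le9\beta^2.$$

Therefore $h(\mathbb P_0,\mathbb P_{2\tau})\le6\tau\beta$. The second inequality in (3) gives $\hat{\mathbb E}\max_{u<2\tau}b[u]^2\le(13\tau\beta)^2$.

With probability $(\rho/K)(1-\rho)^{\tau-1}\ge\rho/(2K)$, an audit with target $k$ starts at step $v$ and no other starts in the following $\tau-1$ steps. This event depends only on coins that are independent of all other randomness. Given this event and $s_v$, Equation 7 says that the accepted actions of the audit have expected total squared width $W_\tau(s_v)$ under $\hat T$. Hence

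$$\frac\rho{2K}\,\hat{\mathbb E}\,W_\tau(s_v)\le\hat{\mathbb E}\sum_{u=v}^{v+\tau-1}b[u]^2\le169\tau^3\beta^2.\qquad■$$

The last lemma replaces optimism, which can fail when $j<k$.

*Lemma 5:* $V^*(s_0)-V(s_0)\le\rho\epsilon H+\gamma^\tau H+18H^2\tau\Gamma\omega/(\rho\epsilon)$.

*Proof:* If $j=k$, then by (3) the operator in (6) dominates the true Bellman operator on functions with values in $[0,H]$. Thus $V\ge V^*$ and we are done. Assume $j<k$.

Let $\Delta=V^*-V$, let $\pi^*$ be a deterministic optimal policy of $M$, and let $a=\pi^*(s)$. Since $V(s)\ge R(s,a)$, we have $\Delta(s)\le\gamma H$. Equations 3, 6 and 9 give

$$\Delta(s)\le6Hb(s,a)-g(s,a)+\gamma\hat T\Delta(s,a).$$

Put $C=18H^2/(\rho\epsilon)$. By the inequality of arithmetic and geometric means, at $(s,a)$ we have

$$6Hb\le\rho(g+\epsilon')+\frac{9H^2b^2}{\rho(g+\epsilon')}\le\rho g+\rho\epsilon+Cpb^2.$$

Since $pb^2\le W_1(s)$, it follows that

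$$\Delta(s)\le\rho\epsilon+CW_1(s)-(1-\rho)g(s,a)+\gamma\hat T\Delta(s,a).\tag{11}$$

Let $\hat{\mathbb E}^*$ denote expectation when $\pi^*$ runs under $\hat T$ from $s_0$. Let $\sigma$ be the smaller of $\tau$ and the first $u$ for which

$$(1-\rho)\sum_{v<u}\gamma^vg[v]>\gamma^{u+1}H.$$

Iterate (11) up to this stopping time. If $\sigma<\tau$, the accumulated gaps outweigh the final term $\gamma^\sigma\Delta(s_\sigma)$. Therefore

$$\Delta(s_0)\le\rho\epsilon H+\gamma^\tau H+C\sum_{u<\tau}\hat{\mathbb E}^*\big[W_1(s_u)\mathbf 1\{u<\sigma\}\big].$$

It remains to bound each summand by $\Gamma\omega$. We do so once for each term in the definition of $\Gamma$.

*Any depth.* Iterating (7) along $\pi^*$ and applying Lemma 4 gives

$$\hat{\mathbb E}^*\Big[W_1(s_u)\prod_{v<u}p[v]\Big]\le W_{u+1}(s_0)\le\omega.$$

Put $\nu=(1-\rho)(1-\eta)$, so that $\nu\ge1-2\eta=\Phi/(1+\Phi)$. When $u<\sigma$, the numbers $y_i=\nu g[u-i]/\epsilon'$, for $1\le i\le u$, satisfy the hypothesis of Lemma 2. By concavity of the logarithm,

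$$\sum_{v<u}\ln\frac1{p[v]}=\sum_{i=1}^u\ln\Big(1+\frac{y_i}\nu\Big)\le\frac\Phi\nu\le\Phi+1.$$

So the summand is at most $e^{\Phi+1}\omega$.

*Finite depth.* Let $U_0=W_1$ and $U_{l+1}(s)=\max_a\hat TU_l(s,a)$. Since $p\ge\epsilon/(3H)$ everywhere, induction gives $U_l\le(3H/\epsilon)^lW_{l+1}$. If $u\le L$, the summand is at most $U_u(s_0)\le(3H/\epsilon)^L\omega$.

Suppose $u>L$. The model $\hat T$ is consistent with $D_j$, so $U_{l+1}$ depends only on parents of the factors on which $U_l$ depends. Thus $U_L$ depends only on factors at which some walk of $L$ edges starts. The action cannot reach such a factor, because $L(D_j)\le L$.

Under $\hat T$, the factors that the action cannot reach form a Markov chain whose law is the same for every policy. We may therefore replace $\pi^*$ by the frozen algorithm:

$$\hat{\mathbb E}^*W_1(s_u)\le\hat{\mathbb E}^*U_L(s_{u-L})=\hat{\mathbb E}\,U_L(s_{u-L})\le\Big(\frac{3H}\epsilon\Big)^L\hat{\mathbb E}\,W_\tau(s_{u-L}).$$

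Lemma 4 bounds this by $(3H/\epsilon)^L\omega$. ■

### B. Proof of Main Theorem

*Proof:* (of Theorem 1). Add Lemmas 3 and 5, and use $8H^2\beta\le\eta\epsilon/8+128H^4\beta^2/(\eta\epsilon)$. The loss at time $t$ is at most

$$\Big(1-\frac\eta2\Big)\epsilon+H\mu+\Big(\frac{128H^4}\eta+\frac{6084K\Gamma H^2\tau^4}{\rho^2}\Big)\frac{\beta^2}\epsilon.$$

By (10) and the choices of $\Lambda$ and $\alpha$, this is at most

$$\Big(1-\frac\eta2\Big)\epsilon+\frac{\Lambda\Gamma(\alpha^2+\mu)}\epsilon\le\Big(1-\frac\eta4\Big)\epsilon+\frac{\Lambda\Gamma\mu}\epsilon.$$

The bound is affine in $\mu$, so it survives averaging over the algorithm's earlier coin flips. Consequently, under A1, at every mistake the expectation of $J_t$ given the history is at least $\mu_0=\eta\epsilon^2/(4\Lambda\Gamma)$.

Let $t_1$ be the first time that this conditional expectation is at least $\mu_0$. Let $t_{i+1}$ be the first such time at or after $t_i+2\tau$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the sequence

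$$Y_r=\exp\sum_{i\le r:\ t_i<\infty}\big(\mu_0/2-J_{t_i}\big)$$

is a supermartingale with $Y_0=1$.

Take $r=\lceil2(Z+\ln(2/\delta))/\mu_0\rceil$. The windows are disjoint, so under A1 we have $\sum_iJ_{t_i}\le Z$. Thus A1 and $t_r<\infty$ together imply $Y_r\ge2/\delta$, which has probability at most $\delta/2$.

With probability at least $1-\delta$, all mistakes therefore lie in fewer than $r$ windows of length $2\tau$. Since $\Phi\le\frac H2\ln^2(1/\epsilon)$, the quantities $1/\eta$, $\tau$, $\Lambda$ and $\lambda$ are bounded by polynomials of the stated kind. This gives (8). ■

## V. A Lock for Every Graph

Let $G$ be any dependency graph, with depth $L$. Form $G^+$ by adding a **clock** factor, which is a parent of every factor including itself. Also add $m\ge0$ binary **coins**, each with itself and the clock as parents. The action reaches none of the new factors, so $G^+$ still has depth $L$.

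The actions are $0,\dots,A-1$, where $A\ge2$. Let $D_G$ be the dependency function whose identifier for a factor lists the values of its parent factors and, if the action is a parent, whether the action is zero. For $A=2$ this is an ordinary dynamic Bayesian network.

We build an MDP $M_0$ consistent with $D_G$. Its parameters are a number of gates $1\le r\le L+1$, gate costs $g_1,\dots,g_r\in(0,1]$, a probability $q>0$ and a period $\ell\ge r+2$.

- **Clock.** The clock holds a phase, which cycles through $0,\dots,\ell-1$, and a flag, which is *closed*, *open* or *won*. We call one cycle an *episode*. On entering phase 1, the flag becomes open with probability $q$ and closed otherwise. It then keeps its value for the episode.
- **Memory.** Every factor of $G$ has domain $\{1,\dots,r,\infty\}$. If $L<\infty$, select a path of $L$ edges from the action. If $L=\infty$, select a path from the action to a cycle, together with that cycle. Along the selected edges, each factor sends its current value. The action sends $i$ if it is zero at a phase $i\in\{1,\dots,r\}$, and otherwise sends $\infty$. The next value of a factor of $G$ is the minimum that it receives, or $\infty$ if it receives nothing.
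- **Reset.** On entering phase 0, the flag becomes closed, all factors of $G$ become $\infty$, and the coins are redrawn uniformly. At other times the coins do not change. The agent starts in such a reset state.
- **Rewards.** At a phase $i\in\{1,\dots,r\}$, action zero pays $g_i$. At later phases every action pays 1 if the flag is won. All other rewards are zero.

At phase $r$, all factors of $G$ equal $\infty$ exactly when the actions at phases $1,\dots,r-1$ were nonzero. Indeed, a path retains a value for $L\ge r-1$ steps, and a path leading into a cycle retains the minimum until the reset.

A **key** is a pair $z=(x,a)$ with $x\in\{0,1\}^m$ and $a\ne0$. The agent **tries** $z$ if it takes $a$ at phase $r$ when the flag is open, the coins equal $x$, and all factors of $G$ equal $\infty$.

Let $M_z$ equal $M_0$, except that trying $z$ sets the flag to won. Thus $M_z$ differs from $M_0$ in one factor at one state-action pair, and its factors still move independently. In $M_0$ the flag is never won.

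For fixed $G$, both $\Psi(D_G)/(m+1)$ and $S/2^m$ are bounded by polynomials in $\ell$. Neither depends on $A$.

## VI. Analysis of the Lock

This section proves the following lower bound.

*Theorem 2:* Suppose one of the following holds.

1. $L<\infty$ and $\epsilon\le\dfrac{\gamma^{L+2}}{4(L+1)}$. Put $\ell=L+3$ and $\Gamma^-=\Big(\dfrac{\gamma^{L+2}}{4(L+1)\epsilon}\Big)^{L+2}$.
2. $L=\infty$ and $w\ge10\theta$. Put $\ell=\lceil H\ln(H/\epsilon)\rceil$ and $\Gamma^-=\epsilon^{10}e^\Phi$.

Then $r$, $q$ and the gate costs can be chosen with the following property. Consider any algorithm that, with probability at least $3/4$, makes at most $2^m(A-1)/8$ mistakes on $M_0$. On some $M_z$, with probability at least $2/5$, it makes at least

$$\frac{(A-1)\Gamma^-}8-\frac{4H}\epsilon\tag{12}$$

mistakes. If the algorithm is deterministic, then on some $M_z$ it makes infinitely many mistakes with probability at least $5/8$.

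### A. Analysis Details

Define $\pi_r=\epsilon/g_r$, and $\pi_i=\pi_{i+1}\,\epsilon/(g_i+\gamma\epsilon)$ for $i<r$.

*Lemma 6:* In $M_0$, given any history ending at phase 0, the probability that the episode contains a try but no mistake is at most $q\pi_1$.

*Proof:* Consider a history $y$ ending at a phase $i\in\{1,\dots,r\}$. Let $f_i(y)$ be the probability that the actions at phases $i,\dots,r$ are all nonzero and that none of these timesteps is a mistake. We show by backward induction that

$$\epsilon f_i(y)\le\pi_i\,\mathrm{loss}(y)\qquad\text{and}\qquad f_i(y)\le\pi_i.$$

The second inequality follows from the first, because $f_i(y)=0$ when $\mathrm{loss}(y)>\epsilon$.

Rewards in $M_0$ depend only on the phase and the action. So the loss is the expected discounted sum of the gate rewards that the agent forgoes. In particular $\mathrm{loss}(y)\ge g_rf_r(y)$ at phase $r$, which is the base case. For $i<r$, let $a$ be the next action and $y'$ the next history. Both induction hypotheses together give

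$$\mathrm{loss}(y)\ge E\big[\mathbf 1\{a\ne0\}(g_i+\gamma\,\mathrm{loss}(y'))\big]\ge\frac{g_i+\gamma\epsilon}{\pi_{i+1}}E\big[\mathbf 1\{a\ne0\}f_{i+1}(y')\big]\ge\frac{\epsilon f_i(y)}{\pi_i}.$$

Finally, a try requires the flag to be open at phase 1, which has probability $q$. ■

The next lemma makes this probability small while keeping the prize worth pursuing.

*Lemma 7:* In each case of Theorem 2, the parameters can be chosen so that $g_r>\epsilon$, $q\pi_1\le1/\Gamma^-$, and

$$q\Big[(\gamma^{r+1}-\gamma^\ell)H-\sum_{i=1}^r\gamma^ig_i\Big]\ge2\epsilon.\tag{13}$$

*Proof:* In case 1, take $r=L+1$, $g_i=\gamma^{r+1}/(2r)\ge2\epsilon$ and $q=4\epsilon/\gamma^{r+1}\le1$. Since $\ell=r+2$, the bracket in (13) is at least $\gamma^{r+1}/2$. Also $q\pi_1\le q(\epsilon/g_1)^r\le1/\Gamma^-$.

In case 2, let $\kappa=w/\theta\ge10$. Take $q=1$, $r=\lfloor\kappa\rfloor-9$, and

$$g_i=\epsilon(\gamma^{-i}-\gamma)\quad(i<r),\qquad g_r=\epsilon\gamma^{-r}.$$

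These choices are admissible, since $g_i\le\epsilon e^w\le1$ and $\ell\ge\kappa$. They give $\pi_1=\gamma^{r(r+1)/2}$, and so

$$\ln(1/\pi_1)\ge\theta(\kappa-10)^2/2\ge\Phi-10w\ge\ln\Gamma^-.$$

To verify (13), note that $\gamma^\ell H\le\epsilon$ and

$$\frac1\epsilon\sum_{i=1}^r\gamma^ig_i=1+\sum_{i=2}^r(1-\gamma^i)\le1+\int_0^{r+1}(1-\gamma^u)\,du.$$

On the other hand, by (2),

$$\frac{\gamma^{r+1}H}\epsilon\ge\frac{e^{-w}}{\theta\epsilon}=\frac{w-1+e^{-w}}\theta=\int_0^\kappa(1-\gamma^u)\,du.$$

The integrand is increasing, and its average over $[0,\kappa]$ is at least $(w-1)/w\ge1/2$. The interval $[r+1,\kappa]$ has length at least 8, so the integral over it is at least 4. The bracket in (13) is therefore at least $(4-1-1)\epsilon$. ■

### B. Proof of Main Theorem

*Proof:* (of Theorem 2). Let $F=\lfloor(A-1)\Gamma^-/8\rfloor$. For each value of the coins, call the first $F$ episodes with that value *early*. Whether an episode is early is determined at its start.

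By Lemmas 6 and 7, the expected number of early episodes of $M_0$ that contain a try but no mistake is at most $2^m(A-1)/8$. On an event of probability at least $3/4$, at most $2^m(A-1)/8$ episodes contain a mistake. There are $2^m(A-1)$ keys and at most one try per episode. Averaging over keys, some $z=(x,a)$ is tried in an early episode with probability at most $\frac14+\frac18+\frac18=\frac12$. The same bound holds in $M_z$, because the two MDPs behave identically until $z$ is tried.

Now consider the start of an episode of $M_z$ with coins $x$. The distribution of the next reset state does not depend on the agent's behavior. Hence its loss is at least its shortfall from the optimal return within this episode.

Let $v_0=\sum_i\gamma^ig_i$. One available policy plays $a$ at every gate if the flag is open and plays zero otherwise. By (13), it earns at least $v_0+2\epsilon$ in the episode. The agent earns at most $v_0$ plus $H$ times its conditional probability of trying $z$. So unless the start of the episode is a mistake, that probability is at least $\epsilon/H$.

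The probability that $\lceil3H/\epsilon\rceil$ episodes with coins $x$ start without a mistake and pass without a try of $z$ is therefore at most $e^{-3}$. With probability at least $\frac12-e^{-3}>\frac25$, at least $F-3H/\epsilon$ of the early episodes start with a mistake. This proves (12).

For a deterministic algorithm, every try in $M_0$ is a mistake, because $g_r>\epsilon$. Averaging as before, some key is never tried with probability at least $1-\frac14-\frac18=\frac58$. Its coin value recurs infinitely often almost surely. By the bound $\epsilon/H$ above, almost surely on the event that the key is never tried, all but finitely many of those episodes of $M_z$ start with a mistake. ■

### C. Consequences

The two theorems combine to give the table in the introduction.

*Corollary 1:* Fix $G$, $\gamma$ and $\delta=1/4$. Take the states and rewards of Theorem 2, with $m=0$, $\epsilon$ sufficiently small and $A\ge\epsilon^{-3}$. Consider the algorithms whose sample complexity is at most $A/16$ on MDPs consistent with $D_G$. Their optimal worst-case sample complexity over all transition functions is

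- $A\,\epsilon^{-(L+2)}$, up to factors polynomial in $\ln(A/\epsilon)$, if $L<\infty$;
- $A\,e^\Phi$, up to factors polynomial in $1/\epsilon$ and $\ln A$, if $L=\infty$.

An algorithm that ignores $D_G$ achieves $A\,\epsilon^{-2}$, up to logarithms.

*Proof:* Apply Theorem 1 to $D_G$ followed by the unstructured description. Here $\Psi_1$ and $S$ are bounded by polynomials in $\ln(1/\epsilon)$, and $\Psi_2=S^2A$. The bound for $k=1$ is below $A/16$ for small $\epsilon$, and the bound for $k=2$ gives the stated rates. Theorem 2 gives the lower bounds. The last claim is Theorem 1 with the unstructured description alone. ■

The incompatibility of polynomial guarantees does not require many actions.

*Corollary 2:* Fix any $\gamma\in(0,1)$, $A=2$ and $\delta=1/4$.

1. No PAC-fMDP algorithm has sample complexity polynomial in $S$ and $1/\epsilon$ whenever its dependency function is wrong.
2. Consider dynamic Bayesian networks with $n$ factors, domain sizes at most $d$, and in-degree $c$. No algorithm that is not told $c$ has sample complexity polynomial in $(nd)^c$ and $1/\epsilon$ on all such networks.

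*Proof:* Let $G$ consist of one factor whose parents are itself and the action. Then $\ell$ and $d$ are $O(\ln(1/\epsilon))$, and $M_0$ has in-degree 2. In either part, the assumed bound on $M_0$ is polynomial in $m$ and $1/\epsilon$. It is therefore at most $2^m/8$ for some $m=O(\ln(1/\epsilon))$.

The assumed bound on $M_z$ is then $\exp O(\ln(1/\epsilon))$ in part 1. In part 2 it is $\exp O(\ln(1/\epsilon)\ln\ln(1/\epsilon))$, since $c\le n=m+2$. But (12) is $\exp\Omega(\ln^2(1/\epsilon))$. ■

## VII. Conclusion

An agent can use a dependency function without being certain of it, at a cost set by the function's depth. Each additional step for which an action may influence the state costs one power of $1/\epsilon$. A feedback loop costs $e^\Phi$, up to polynomial factors. The results have the following limitations.

- **Planning.** Audited IE solves (6) and (7) exactly and compares its models at all state-action pairs. As in [2], we bound mistakes and make no claim of computation polynomial in the size of the compact model.
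- **Other parameters.** The matching statements concern $\epsilon$ and $A$. We have not optimized the dependence on $H$ or $S$, and at infinite depth a fixed power of $1/\epsilon$ separates the bounds.
- **The clock.** The upper bound holds for every dependency function. The lower bound holds for every graph after adding a clock and choosing the domain sizes. A particular function with no clock, or with very small domains, may be cheaper to check than its depth suggests.
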